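# UNCOUNTABLY MANY SOLUTIONS FOR GENERIC STICKING LOADS IN THREE-DIMENSIONAL FLAT CONTACT WITH SMALL COULOMB FRICTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed variational inequality of a homogeneous isotropic elastic body in $\mathbb R^3$ which is clamped on part of its boundary and touches a rigid plane along a flat face, with local Coulomb friction. A body force is called sticking if, in each of its equilibria, the contact traction lies strictly inside the friction cone on a set of positive area. Let the friction coefficient be any positive constant below a bound depending only on Poisson's ratio. We prove that the sticking loads form a nonempty open subset of $L^2$, and that the solution set contains a Cantor set for every load in a dense $G_\delta$ subset of it. Smooth loads with more than any prescribed number of solutions are also dense among the sticking loads.

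**Key Words and Phrases:** mixed variational inequality, Signorini problem, Coulomb friction, generic nonuniqueness, fixed point index, resolvent.

**2020 Mathematics Subject Classification:** 49J40, 47H11, 74M10, 74M15.

## 1. Introduction

Let $\Omega\subset\{x_3>0\}$ be a bounded Lipschitz domain in $\mathbb R^3$, and identify $\{x_3=0\}$ with $\mathbb R^2$. Let the contact face be $\Gamma_C=O\cap\mathbb R^2\ne\emptyset$, where $O\subset\mathbb R^3$ is a bounded open set with $O\cap\{x_3>0\}\subset\Omega$. We assume that the planar boundary $\partial\Gamma_C$ has finite length. Let $\Gamma_D\subset\partial\Omega\setminus\Gamma_C$ have positive area. An example is a cube standing on the plane and clamped on its top face.

The stress is $\sigma(u)=\lambda(\operatorname{div}u)I+\mu(\nabla u+\nabla u^{\top})$, with constants $\mu>0$ and $3\lambda+2\mu>0$. We equip $V=\{v\in H^1(\Omega;\mathbb R^3):v=0\text{ on }\Gamma_D\}$ with the inner product $\langle u,v\rangle=\int_\Omega\sigma(u):\nabla v$ and its norm $\|\cdot\|$. The fields in $V$ which vanish near $\partial\Gamma_C$ form a subspace $V_0$. We write $(\cdot,\cdot)$ for $L^2$ pairings and $v'=(v_1,v_2)$ for tangential parts.

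Fix a friction coefficient $F>0$. A displacement $z\in\mathbb R^3$ and a traction $T=(q,P)\in\mathbb R^2\times\mathbb R$ form a *Coulomb pair* if
$$z_3\ge0,\qquad |q|\le FP,\qquad Pz_3=0,\qquad q\cdot z'=-FP|z'|.\tag{1.1}$$
Given a load $f\in L^2(\Omega;\mathbb R^3)$, the *Signorini–Coulomb problem* (in short, SCP) asks for $u\in V$ and $T\in L^2_{\rm loc}(\Gamma_C;\mathbb R^3)$ such that
$$\langle u,v\rangle=(f,v)+\int_{\Gamma_C}T\cdot v,\quad\forall v\in V_0,\tag{1.2}$$
and such that the trace $z$ of $u$ and $T$ form a Coulomb pair almost everywhere on $\Gamma_C$. Thus $T=-\sigma(u)e_3$. We denote the set of solutions $u$ by $S(f)$.

Put $K=\{v\in V:v_3\ge0\text{ on }\Gamma_C\}$ and $\phi(v,u)=F\int_{\Gamma_C}P(u)|v'|$. Every solution satisfies the usual weak formulation (see Remark 2.1), which is the *mixed variational inequality problem* (in short, MVIP)
$$u\in K,\qquad\langle u,v-u\rangle-(f,v-u)+\phi(v,u)-\phi(u,u)\ge0,\quad\forall v\in K.\tag{1.3}$$

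This problem goes back to Duvaut and Lions [6]. Contact problems of this kind motivate the mixed variational inequalities of Djafari-Rouhani, Kazmi and Farid [4]. Under hypotheses that include skew-symmetry of the bifunction, their Theorem 3.1 provides a single-valued resolvent and a convex solution set, and their iterative scheme rests on these properties. Skew-symmetry is not available for Coulomb friction. For small $F$, however, (1.3) looks like a small perturbation of a strongly monotone problem, and whether small friction forces uniqueness is an old question.

Existence for small friction was established, under various assumptions, by Nečas, Jarušek and Haslinger [13] and by Eck and Jarušek [7]. For recent results in the plane, see Ballard and Iurlano [3]. Uniqueness for small friction holds if the pressure in the friction law is mollified [5, 15]. For the local law, Renard [16] proved that a solution is unique if it has a slip multiplier whose norm, multiplied by $F$, is small.

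In the opposite direction, Hild [11] gave a plane example of nonuniqueness with large friction. Hassani *et al.* [10] exhibited branches of solutions at critical coefficients determined by an eigenvalue problem. Ballard's counterexample for small friction [2] concerns quasi-static evolution.

In this paper, we show that in three dimensions nonuniqueness is typical of the static problem once friction holds part of the face, however small $F$ is. Define the margin of a traction by $m(T)=FP-|q|$, and the set of *sticking loads* by
$$\mathcal U=\{f\in L^2(\Omega;\mathbb R^3):\ \text{for every }u\in S(f),\ m(T)>0\text{ on a set of positive area}\}.\tag{1.4}$$
For $0<F<F_0$, where $F_0$ depends only on $\lambda/\mu$, we prove that $\mathcal U$ is nonempty and open. We then prove that $S(f)$ is uncountable for Baire generic $f\in\mathcal U$, in the $L^2$ topology. We know of no published result of this kind for contact problems.

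The proof uses a configuration of two interlaced families of thin strips. In one state, the first family slides forward and the second sticks. In the other state, the second family slides backward and the first sticks. A small sideways displacement transfers enough pressure between the families for both states to carry nearly the same load. We insert a tiny copy of this configuration where a solution sticks, and show that a set of solutions with nonzero fixed point index splits into two such sets. The operation can be repeated indefinitely.

Several tools are borrowed. The fixed point formulation is that of [13, 7], and inequality (3.9) is the idea behind Renard's criterion [16]. Lemma 3.1 uses Campanato's iteration [9]. The final category argument follows the pattern of Newhouse's construction of infinitely many sinks [14].

## 2. Preliminaries

We choose units with $\mu=1$ and put $k=(\lambda+1)/(\lambda+3)\in(0,1)$. Throughout, $0<F<F_0\le1$. The number $F_0$ will be decreased finitely many times, always in terms of $k$ alone.

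For $x\in\mathbb R^2$, the symbols $B_\rho(x)$, $B^+_\rho(x)$ and $\Delta_\rho(x)$ denote the ball, its upper half and its equatorial disc. The centre is omitted when it is $0$.

The margin $m$ is concave and Lipschitz. Put $v^\sharp=v+F|v'|e_3$. If $(z,T)$ is a Coulomb pair and $m(\tau)\ge0$, then (1.1) gives
$$T\cdot z^\sharp=0,\qquad \tau\cdot z^\sharp\ge m(\tau)|z|.\tag{2.1}$$
In particular, $m(T)>0$ implies $z=0$.

The solution $\mathcal Pz$ of the homogeneous Lamé system in the upper half-space with boundary value $z$ is obtained by convolution with the kernel
$$\frac{x_3}{2\pi|x|^3}\Big((1-k)I+3k\frac{x\otimes x}{|x|^2}\Big);\tag{2.2}$$
see, e.g., [12]. This kernel has integral $I$ on each horizontal plane, and $\|\mathcal Pz(\cdot,x_3)\|_2\le C\|z\|_2$. The traction $Dz=(q,p)$ of $\mathcal Pz$ is the Fourier multiplier
$$\hat q=|\zeta|\hat z'+k\frac{\zeta(\zeta\cdot\hat z')}{|\zeta|}-i(1-k)\zeta\hat z_3,\qquad
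\hat p=i(1-k)\zeta\cdot\hat z'+(1+k)|\zeta|\hat z_3.\tag{2.3}$$
Its symbol is Hermitian, with eigenvalues $|\zeta|$, $2|\zeta|$ and $2k|\zeta|$.

Let $\Lambda$ be the multiplier $|\zeta|$. The norm of $\dot H^{1/2}(\mathbb R^2)$ is given by
$$[v]^2=(\Lambda v,v)=\frac1{4\pi}\iint\frac{|v(x)-v(y)|^2}{|x-y|^3}\,dx\,dy.$$
With $c_0=\min\{1,2k\}$, we have
$$c_0[v]^2\le(Dv,v),\quad |(Dv,w)|\le2[v][w],\quad \|v\|_4\le C[v],\quad [v^\sharp]\le2[v].\tag{2.4}$$
For bounded Lipschitz $g$, the double integral also gives
$$[gv]\le\|g\|_\infty[v]+\Big(\int W_g|v|^2\Big)^{1/2},\qquad W_g(y)=\int\frac{|g(x)-g(y)|^2}{|x-y|^3}\,dx.\tag{2.5}$$
Suppose that $|g-g_\infty|+|\nabla g|\le C(1+|x|)^{-3}$ for a constant $g_\infty$. Then $W_g\le C'(1+|y|)^{-3}\in L^2$, so multiplication by $g$ is bounded on $\dot H^{1/2}$.

We use Korn's inequality in $\Omega$ and in the half-space. We also use two standard regularity facts for the Lamé system near a flat boundary on which the solution vanishes. An $L^2$ force gives local $H^2$ regularity. If the force is zero, then all derivatives on a smaller half-ball are bounded in terms of the $L^2$ norm on a larger one.

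The linear field
$$\ell_\tau(x)=-x_3\big(\tau_1,\tau_2,\tau_3/(\lambda+2)\big)$$
vanishes on the plane and has traction $\tau$. Let $\vartheta\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. For $H\in C_c^\infty(\mathbb R^2;\mathbb R^3)$ put
$$w_H(x)=\vartheta(x_3)\,\ell_{H(x')}(x),\qquad g_H=-\operatorname{div}\sigma(w_H).\tag{2.6}$$
Then $w_H$ vanishes on the plane and has traction $H$.

**Remark 2.1.** Every $v\in V$ is a limit in $V$ of fields $\theta_jv\in V_0$ with $0\le\theta_j\le1$. Indeed, one first truncates $|v|$, and then uses that a set of finite length has zero $H^1$-capacity in $\mathbb R^3$ [8, §4.7].

If $u\in S(f)$, testing (1.2) with $|\theta_jv|e_3$ and applying Fatou's lemma shows that $P|v|$ is integrable. By dominated convergence, (1.2) then holds for all $v\in V$. Hence (1.1) implies (1.3).

**Lemma 2.1.** *Let $f\in L^2$ and $0\le G\in L^2_{\rm loc}(\Gamma_C)$. There is exactly one $u=U(G,f)\in V$ satisfying (1.2) with $T\in L^2_{\rm loc}$ and*
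$$z_3\ge0,\quad P\ge0,\quad Pz_3=0,\quad |q|\le FG,\quad q\cdot z'=-FG|z'|.\tag{2.7}$$
*Moreover, $\|u\|\le C\|f\|_2$. For $0\le\chi\in C_c^\infty(O)$ with $\|\chi\|_{C^2}\le1$,*
$$\|\chi P\|_2\le\tfrac12\|\chi G\|_2+C_*\|f\|_2,\qquad \|\chi z\|_{H^1(\mathbb R^2)}\le C(\|\chi G\|_2+\|f\|_2),\tag{2.8}$$
*with constants independent of $\chi$, $G$ and $f$.*

*Proof.* Let $v$ be the difference of two solutions. By (2.7), the difference of their tractions has nonpositive scalar product with the trace of $v$. Thus $\langle v,\theta_jv\rangle\le0$, and $v=0$.

For existence, minimize the proper, convex, lower semicontinuous functional
$$\tfrac12\|v\|^2-(f,v)+F\int_{\Gamma_C}G|v'|$$
over $K$. Comparison with $0$ bounds the minimizer $u$. Variations supported in $O$ show that its tangential traction is a function with $|q|\le FG$, and that its normal traction $P$ is a nonnegative distribution, locally in $H^{-1/2}$. Multiplying $u'$ or $u_3$ by $1+t\psi$, with $\psi\in C_c^\infty(O)$, gives $q\cdot z'=-FG|z'|$ and $(P,\psi z_3)=0$.

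For $\psi\in C_c^\infty(\mathbb R^2;\mathbb R^3)$,
$$(\chi T-D(\chi z),\psi)=\langle u,\chi\mathcal P\psi\rangle-(f,\chi\mathcal P\psi)-\int\sigma(\chi u):\nabla\mathcal P\psi.$$
The terms containing both $\nabla u$ and $\nabla\mathcal P\psi$ cancel. Integrating by parts in the remaining term containing $\nabla\mathcal P\psi$, we obtain
$$\|\chi T-D(\chi z)\|_2\le C(\|u\|+\|f\|_2)\le C\|f\|_2.\tag{2.9}$$
The matrix $|\zeta|D(\zeta)^{-1}$ is bounded, and its $(3,3)$ entry is the constant $c=(1+k)/(4k)$. With $\Pi=\chi P$ and $b=\chi z_3$, it follows that
$$c\Pi=\Lambda b+h,\qquad\|h\|_2\le C(k)F\|\chi G\|_2+C\|f\|_2.$$

Let $A_\varepsilon=\varepsilon^{-1}\int_0^\varepsilon e^{-t\Lambda}dt$. This operator maps $H^{-1/2}$ to $H^{1/2}$, and its symbol lies in $(0,1]$. Since $\Pi,b\ge0$, $(\Pi,b)=0$, and $e^{-\varepsilon\Lambda}$ preserves positivity,
$$(\Pi,A_\varepsilon\Lambda b)=\varepsilon^{-1}(\Pi,b-e^{-\varepsilon\Lambda}b)\le0.$$
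Therefore $c(\Pi,A_\varepsilon\Pi)\le(\Pi,A_\varepsilon\Pi)^{1/2}\|h\|_2$. Letting $\varepsilon\to0$ yields $c\|\Pi\|_2\le\|h\|_2$. This is the first estimate in (2.8) if $F_0$ is small, and (2.9) gives the second.

Finally, each field in $V_0$ is the sum of a field supported in $O$ and a field with zero trace on $\Gamma_C$. Hence (1.2) holds. ∎

Choose functions $\chi_j$ as in Lemma 2.1 which increase to a continuous function $\chi_\infty$, positive on $\Gamma_C$. Fix $R_0>0$ and consider loads with $\|f\|_2<R_0$. Put
$$\mathcal G=\{G\ge0:\|\chi_\infty G\|_2\le2C_*R_0\},$$
with the weak topology of the weighted $L^2$ space. This set is affinely homeomorphic to a compact convex subset of $\ell^2$. Let $\Psi_f(G)$ be the pressure of $U(G,f)$.

**Lemma 2.2.** *The map $\Psi_f$ sends $\mathcal G$ into itself. The following depend continuously on $(G,f)$: the pressure $\Psi_f(G)\in\mathcal G$, the field $U(G,f)\in L^2(\Omega)$, and $\theta z\in\dot H^{1/2}$ for each $\theta\in C_c^\infty(\Gamma_C)$. Further, $U(\cdot,f)$ is a homeomorphism of $\operatorname{Fix}(\Psi_f)$ onto $S(f)\subset L^2(\Omega)$.*

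*Proof.* By (2.8), $\mathcal G$ is invariant and contains the pressure of every element of $S(f)$.

Let $(G_n,f_n)\to(G,f)$. Along a subsequence, the displacements converge weakly in $V$ and the tractions converge weakly in $L^2_{\rm loc}$. By (2.8), the localized traces converge strongly in $H^{1/2}$. Thus (1.2) and (2.7) pass to the limit, and uniqueness identifies this limit.

By uniqueness again, $U(\cdot,f)$ is a bijection of $\operatorname{Fix}(\Psi_f)$ onto $S(f)$. It is continuous on a compact set, hence a homeomorphism. ∎

Let $\mathcal O\subset\mathcal G$ be open, with no fixed point of $\Psi_f$ on its relative boundary. Then the fixed point index $i(f,\mathcal O)$ is defined [1, §11]. We use the following properties.

- The index equals $1$ for $\mathcal O=\mathcal G$, and it vanishes if $\mathcal O$ contains no fixed point.
- It is additive over disjoint open subsets which together contain all fixed points in $\mathcal O$.
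- If $f_t$ is a path of loads and $\mathcal A\subset[0,2]\times\mathcal G$ is relatively open with no fixed points on its boundary, then the index of the slice $\mathcal A_t$ does not depend on $t$.

**Definition 2.1.** An open set $\mathcal O$ is *essential for $f$* if $i(f,\mathcal O)$ is defined and nonzero.

By compactness and homotopy invariance, such a set is also essential for all loads near $f$.

## 3. The mixed variational inequality near a point of stick

For $x\in\Gamma_C$ define
$$E(u,x,\rho,\tau)=\Big(\rho^{-5}\int_{B_\rho^+(x)}|u-\ell_\tau|^2\Big)^{1/2},\qquad Mf(x)=\sup_{\rho>0}\rho^{-2}\int_{\Omega\cap B_\rho(x)}|f|^2.$$
The Hardy–Littlewood inequality, applied to $\int|f|^2dx_3$, gives
$$|\{Mf>t\}|\le Ct^{-1}\|f\|_2^2.\tag{3.1}$$

We first show that strict stick can be recognized at a single scale.

**Lemma 3.1.** *Let $m(\tau)>0$ and $\delta>0$. There is $\varepsilon_0>0$ such that the following holds for every $f$, every $u\in S(f)$ and almost every $x\in\Gamma_C$. If, for some $\rho$,*
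$$B_\rho(x)\subset O,\qquad E(u,x,\rho,\tau)\le\varepsilon_0,\qquad\rho Mf(x)\le\varepsilon_0^2,$$
*then $|T(x)-\tau|\le\delta$, $m(T(x))>0$ and $z(x)=0$.*

*Proof.* Put $m_0=m(\tau)/2$. The rescaling $u\mapsto\rho^{-1}u(x+\rho\,\cdot)$ preserves tractions and (1.1). The rescaled load has $L^2(B_1^+)$ norm at most $(\rho Mf(x))^{1/2}$.

We begin with one step at unit scale. Let $m(\bar\tau)\ge m_0$ and put
$$v=u-\ell_{\bar\tau},\qquad E=\|v\|_{L^2(B_1^+)},\qquad d=\|f\|_{L^2(B_1^+)}.$$
Take $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Test the equation for $v$ with $\chi^2v^\sharp$. By (2.1), the boundary term is at most $-m_0\int\chi^2|z|$. By Korn's inequality, the elastic term is at least
$$(c-CF)\|\nabla(\chi v)\|_2^2-CE\big(\|\nabla(\chi v)\|_2+E\big),$$
where $c,C>0$ depend only on $k$. For small $F_0$ we conclude that
$$\|\nabla(\chi v)\|_2^2+m_0\int\chi^2|z|\le C(E+d)^2.\tag{3.2}$$
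The trace inequality and interpolation now give
$$\|\chi^2z\|_2\le\|\chi^2z\|_1^{1/3}\|\chi z\|_4^{2/3}\le Cm_0^{-1/3}(E+d)^{4/3}.$$

Let $w$ be the finite energy half-space solution with boundary value $\chi^2z$ and force $f1_{B_1^+}$. Then
$$\|w\|_{L^2(B_1^+)}\le C\big(d+m_0^{-1/3}(E+d)^{4/3}\big).$$
The field $v-w$ solves the homogeneous system in $B_1^+$ and vanishes on $\Delta_{1/2}$. Suppose $E+d\le m_0$. Boundary regularity and Taylor's formula provide $\beta\in\mathbb R^3$ such that
$$|\beta|\le C(E+d),\qquad |(v-w-\ell_\beta)(y)|\le C(E+d)|y|^2\quad\text{on }B^+_{1/4}.$$
Thus, for $\theta\le1/4$,
$$E(u,0,\theta,\bar\tau+\beta)\le C\theta(E+d)+C\theta^{-5/2}\big(d+m_0^{-1/3}(E+d)^{4/3}\big).$$
Fix $\theta$ with $C\theta\le1/4$. If $E+d$ is below a threshold depending on $m_0$, the right side is at most $E/2+C'd$.

Apply this step at the radii $\theta^j\rho$, starting from $\tau_0=\tau$. As long as it applies,
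$$E_{j+1}\le\tfrac12E_j+C'd_j,\qquad d_j\le\varepsilon_0\theta^{j/2},\qquad|\tau_{j+1}-\tau_j|\le C(E_j+d_j).$$
The partial sums of $E_j+d_j$ are therefore at most $C\varepsilon_0$. For small $\varepsilon_0$, induction shows that the step applies for every $j$. The vectors $\tau_j$ converge to some $\tau_\infty$ with $|\tau_\infty-\tau|\le\delta$ and $m(\tau_\infty)\ge m_0$.

Finally, test the rescaled equation with a fixed bump function supported in $B_{1/2}$. By (3.2), the corresponding weighted mean of $T-\tau_j$ is $O(E_j+d_j)$. Hence $T(x)=\tau_\infty$ if $x$ is a Lebesgue point of $T$. Now (2.1) gives $z(x)=0$. ∎

We call $x$ a *good point* of $u\in S(f)$ if $m(T(x))>0$, $Mf(x)<\infty$, and $E(u,x,\rho,T(x))\to0$ as $\rho\to0$.

**Lemma 3.2.** *Almost every point of $\{m(T)>0\}$ is good.*

*Proof.* For $\chi\in C_c^\infty(O)$, write $\chi u=\mathcal P(\chi z)+w$. The field $w$ vanishes on the plane and is locally $H^2$ up to it. Hence $\nabla w$ has a limit in quadratic mean over half-balls at almost every point of the plane [8, §4.8].

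Since $\chi z\in H^1$, each first derivative of $\mathcal P(\chi z)$ has the form $\mathcal Pg$ with $g\in L^2$. Let $x$ be an $L^2$-Lebesgue point of $g$. Split $g-g(x)$ into its parts inside and outside $\Delta_{2\rho}(x)$. The $L^2$ bound for $\mathcal P$ controls the first part. On $B_\rho^+(x)$, the second contributes at most
$$C\rho\int_{|y-x|>2\rho}\frac{|g(y)-g(x)|}{|y-x|^3}\,dy=o(1).$$
Thus $\nabla u$ has a limit in quadratic mean over $B^+_\rho(x)$ at almost every $x\in\Gamma_C$.

By the Poincaré and trace inequalities, $u$ differs from an affine field with this limiting gradient by $o(\rho)$ in quadratic mean, both on $B_\rho^+(x)$ and on $\Delta_\rho(x)$. At a density point of $\{z=0\}$, the affine field must be $o(\rho)$ on $\Delta_\rho(x)$. Hence $E(u,x,\rho,\tau)\to0$ for some $\tau$.

If $Mf(x)<\infty$ and $x$ is a Lebesgue point of $T$, testing with bump functions gives $\tau=T(x)$. Since $z=0$ almost everywhere on $\{m(T)>0\}$, the lemma follows. ∎

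Next, we construct the difference of the two competing states. The symbol $\perp$ denotes the rotation of the plane with $e_1^\perp=e_2$.

**Lemma 3.3.** *There are a nonzero $a\in C_c^\infty(\mathbb R^2;\mathbb R^2)$, supported in $\overline{\Delta_1}$, and a smooth unit vector field $\omega$ such that $a=|a|\omega$ and*
$$[\omega\cdot v']\le2[v],\quad\forall v\in\dot H^{1/2}.\tag{3.3}$$
*Moreover, write $D(a,0)=(q,p)$ and $q=-Fn\,\omega+y\,\omega^\perp$. Then, on a neighbourhood of $\overline{\Delta_1}$,*
$$n+p>0\ \text{ where }y\ge0,\qquad n-p>0\ \text{ where }y\le0.\tag{3.4}$$

*Proof.* On $2\pi$-periodic functions, let $\Lambda e^{ijt}=|j|e^{ijt}$, and let a dot denote the derivative. Take
$$A(t)=2\sin t-\tfrac12\cos t+\tfrac16\cos3t.$$
Then $\Lambda A=(2-\sin2t)\sin t$, and so
$$\int_0^{2\pi}\dot A\,\operatorname{sgn}(\Lambda A)\,dt=2\big(A(\pi)-A(0)\big)=\tfrac43.$$
For $L>0$, the function
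$$\Phi(p,y)=\min\{p\operatorname{sgn}y,\ L|y|-|p|\}$$
is Lipschitz and positively homogeneous. For $y\ne0$ it tends to $p\operatorname{sgn}y$ as $L\to\infty$, and $|\Phi|\le|p|$. We can therefore fix $L$ so that $\Phi((1-k)\dot A,(1+k)\Lambda A)$ has a positive mean $2c_1$. Uniform approximation gives a trigonometric polynomial $Z$ of mean zero with
$$\Lambda Z\le\Phi\big((1-k)\dot A,(1+k)\Lambda A\big)-c_1.\tag{3.5}$$

Fix a smooth $\varphi$ which is positive in $\Delta_1$ and zero elsewhere. Put $(\bar q,\bar p)=D(\varphi e_1)$. By (2.2), for $|x|>1$,
$$\bar q_1(x)\le-\frac{1-k}{2\pi}\int\frac{\varphi(\tilde x)}{|x-\tilde x|^3}\,d\tilde x.$$
Hence $\bar q_1<0$ on the unit circle. For small $F_0$, the function
$$g=\bar q_1+F\operatorname{Lip}(\Phi)\,|(\bar p,\bar q_2)|$$
is also negative there. Choose $0\le\chi\in C_c^\infty(\Delta_1)$ so large on $\{g\ge0\}\cap\Delta_1$ that $g-Fc_1\chi<0$ on $\overline{\Delta_1}$.

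For large $N$, define
$$a=\varphi e_1+N^{-1}\chi(x)\big(FZ(Nx_2),\,A(Nx_2)\big).$$
Put $\omega=a/|a|$ in $\Delta_1$ and $\omega=e_1$ elsewhere. The field $\omega-e_1$ is supported in $\operatorname{supp}\chi$, is $O(1/N)$, and has gradient $O(1)$. Thus $W_\omega\le CN^{-1}(1+|x|)^{-3}$, and (2.5) gives (3.3) for large $N$.

The symbol of $D$ is homogeneous and globally Lipschitz, and $\hat\chi$ decreases rapidly. Consequently, uniformly on $\mathbb R^2$,
$$(q_1,q_2,p)=(\bar q_1,\bar q_2,\bar p)+\chi\big(F\Lambda Z,\ (1+k)\Lambda A,\ (1-k)\dot A\big)(Nx_2)+O(1/N).$$
By (3.5) and the properties of $\Phi$,
$$q\cdot\omega-F\Phi(p,y)\le g-Fc_1\chi+O(1/N)<0\quad\text{on }\overline{\Delta_1}$$
for large $N$. Fix such an $N$. Then $n+\Phi(p,y)>0$ near $\overline{\Delta_1}$. Since $\Phi(p,y)\le\pm p$ when $\pm y\ge0$, this proves (3.4). ∎

The following theorem provides two loading paths with the same end point. Along each of them, a sphere in displacement space remains free of solutions.

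**Theorem 3.1.** *Let $m(\tau)>0$. There exist $\eta>0$ and continuous piecewise linear paths $z_t^\pm,H_t^\pm\in C_c^\infty(\mathbb R^2;\mathbb R^3)$, $t\in[0,2]$, with the following properties.*

(i) *$z_0^\pm=H_0^\pm=0$, $H_2^+=H_2^-$ and $[z_2^+-z_2^-]>2\eta$.*

(ii) *Let $\Delta\supset\overline{\Delta_1}$ be a disc, let $z\in H^1(\mathbb R^2;\mathbb R^3)$ vanish outside $\Delta$, and let $R$ be measurable with $|R-\tau|\le\eta^2$ on $\Delta$. If $(z,\,Dz+H_t^\pm+R)$ is a Coulomb pair almost everywhere on $\Delta$, then $[z-z_t^\pm]\ne\eta$.*

*Proof.* *Step 1: the two states.* Use the notation of Lemma 3.3, and choose $\rho>1$ such that (3.4) holds on $\overline{\Delta_\rho}$. For $\kappa\ge0$ and a large constant $\gamma$, define on this disc
$$y_\pm=\max\{\pm y-\kappa,0\},\qquad P_\pm=\tfrac12(n\pm p)+\gamma(y_++y_-),$$
$$q_\pm=\mp F(P_\pm-2\gamma y_\pm)\,\omega+y_\pm\,\omega^\perp.$$
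Since $y_+y_-=0$, direct computation gives
$$P_+-P_-=p,\qquad|q_+-q_--q|\le\kappa,\tag{3.6}$$
$$F^2P_\pm^2-|q_\pm|^2=y_\pm\big(2F^2\gamma(n\pm p)-y_\pm\big).$$
By (3.4), $n\pm p$ has a positive lower bound on $\{\pm y\ge0\}$, and $n>|p|$ near $\{y=0\}$. We can thus fix $\gamma$, and then $\kappa_0>0$, so that for all $\kappa\in[0,\kappa_0]$:

- $P_\pm$ is bounded below by a positive constant;
- $m(q_\pm,P_\pm)>0$ where $y_\pm>0$;
- $q_\pm=\mp FP_\pm\omega$ where $y_\pm=0$.

The field $(q,p)$ and its gradient are $O(|x|^{-3})$ at infinity. Choose $0\le\Pi\in C_c^\infty$ such that $m(\tau+\Pi e_3+(q,p))>0$ everywhere. Take $\theta\in C_c^\infty(\Delta_\rho)$ with $0\le\theta\le1$ and $\theta=1$ on $\Delta_1$. Set
$$T_\kappa^+=\theta\,(q_+,P_+)+(1-\theta)\big(\tau+\Pi e_3+(q,p)\big),$$
$$T_\kappa^-=\theta\,(q_-,P_-)+(1-\theta)(\tau+\Pi e_3).$$

Let $s:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. For $\kappa>0$ put
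$$Z_\kappa^+=s(y/\kappa)\,(a,0),\qquad Z_\kappa^-=Z_\kappa^+-(a,0).$$
Where $Z_\kappa^\pm\ne0$, we have $\theta=1$ and $y_\pm=0$, and $Z_\kappa^\pm$ points along $\pm\omega$. Hence $(Z^\pm_\kappa,T_\kappa^\pm)$ is a Coulomb pair everywhere. By (3.6),
$$\|(T_\kappa^+-DZ_\kappa^+)-(T_\kappa^--DZ_\kappa^-)\|_{4/3}\le C\kappa.\tag{3.7}$$

Consider the family
$$\mathcal T=\{(1-t)\tau+tT_\kappa^\pm:\ 0\le t\le1,\ 0\le\kappa\le\kappa_0\}.$$
It is compact in the uniform norm. Its members $T^0=(q^0,P^0)$ satisfy, with uniform constants,
$$m(T^0)\ge0,\qquad P^0\ge c>0,\qquad|T^0-\tau|+|\nabla T^0|\le C(1+|x|)^{-3}.$$
The field $\xi=-q^0/(FP^0)$ satisfies $|\xi|\le1$. By concavity of $m$, it equals $\pm\omega$ on $\{m(T^0)=0\}$, with a single sign for each $T^0$.

*Step 2: uniform isolation.* We claim that the following situation is impossible for all sufficiently small $\eta>0$:

- $(z^0,T^0)$ is a Coulomb pair everywhere, with $T^0\in\mathcal T$ and $z^0$ smooth and supported in $\overline{\Delta_1}$;
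- $(z,T)$ is a Coulomb pair almost everywhere on a disc $\Delta\supset\overline{\Delta_1}$, and $z\in H^1$ vanishes outside $\Delta$;
- $v=z-z^0$ satisfies $[v]=\eta$, and on $\Delta$
$$T-T^0=Dv+h_1+h_2,\qquad\|h_1\|_\infty\le\eta^2,\quad\|h_2\|_{4/3}\le\eta^2.$$

Suppose that it occurs along a sequence $\eta_j\to0$. Passing to a subsequence, we have $T_j^0\to T^0_\infty\in\mathcal T$ uniformly. We may also assume that $w_j=v_j/\eta_j$ converges to some $w$, weakly in $\dot H^{1/2}$ and strongly in $L^2_{\rm loc}$.

Where $m(T_j^0)>0$ we have $z_j^0=0$. There (2.1) gives
$$(T_j-T_j^0)\cdot v_j^\sharp\le-m(T_j^0)|v_j|.$$
Let $\psi\ge0$ be smooth and constant outside a compact set, with $m(T^0_\infty)\ge2c_\psi>0$ on its support. Multiply the last inequality by $\psi$ and integrate. For large $j$, (2.4) and (2.5) yield
$$(c_\psi-2\eta_j^2)\int\psi|v_j|\le C_\psi\eta_j^2.$$
Compactly supported choices of $\psi$ show that $w=0$ on $\{m(T_\infty^0)>0\}$. A choice with $\psi=1$ near infinity, together with the $L^4$ bound, gives $\|v_j\|_1\le C\eta_j$. Thus
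$$\xi_\infty\cdot w'=\pm\,\omega\cdot w',\qquad\|v_j\|_1\le C\eta_j.\tag{3.8}$$

We next compare the two Coulomb pairs on all of $\Delta$. Omit the index $j$ and write $T=(\tilde q,P)$. Since $z_3^0=0$ and $\xi\cdot(z^0)'=|(z^0)'|$, (1.1) gives
$$(P-P^0)v_3\le0,\qquad(\tilde q+FP\xi)\cdot z'\le0,\qquad(\tilde q+FP\xi)\cdot(z^0)'\ge0.$$
Together these imply
$$(T-T^0)\cdot\big(v+F(\xi\cdot v')e_3\big)\le0.\tag{3.9}$$
Integrate (3.9) and divide by $\eta_j^2$. By (3.8) and (2.4), the terms with $h_1$ and $h_2$ are $O(\eta_j)$. Therefore
$$c_0\le2F[\xi_j\cdot w_j']+o(1).\tag{3.10}$$

Now write
$$\xi_j\cdot w_j'=\xi_j\cdot(w_j-w)'+(\xi_j-\xi_\infty)\cdot w'+\xi_\infty\cdot w'.$$
The functions $W_{\xi_j}$ have the common bound $C(1+|x|)^{-3}$. Also, $w_j-w$ is bounded in $L^4$ and tends to $0$ in $L^2_{\rm loc}$. By (2.5), the first term has norm at most $2+o(1)$. The second tends to $0$ by (2.5) and dominated convergence. The third has norm at most $2$, by (3.8) and (3.3).

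Hence (3.10) gives $c_0\le8F$. This is false if $F_0\le c_0/8$, and the claim follows.

*Step 3: the paths.* Fix $\eta<[a]/2$ as in Step 2. This choice is independent of $\kappa$. Then fix $\kappa\in(0,\kappa_0]$ so that the right side of (3.7) is less than $\eta^2/2$. Define Coulomb pairs
$$(z_t^\pm,\widetilde T_t^\pm)=\begin{cases}\big(0,\ (1-t)\tau+tT_\kappa^\pm\big),&0\le t\le1,\\[2pt] \big((t-1)Z_\kappa^\pm,\ T_\kappa^\pm\big),&1\le t\le2.\end{cases}$$
The paths $J_t^\pm=\widetilde T_t^\pm-\tau-Dz_t^\pm$ are piecewise linear in $L^{4/3}$. They start at $0$, and their end points are less than $\eta^2/2$ apart. Approximating their vertices, we obtain piecewise linear paths $H_t^\pm$ in $C_c^\infty$ with
$$H_0^\pm=0,\qquad H_2^+=H_2^-,\qquad\|H_t^\pm-J_t^\pm\|_{4/3}\le\eta^2.$$
Since $z_2^+-z_2^-=(a,0)$, (i) holds. Property (ii) is Step 2 with $h_1=R-\tau$ and $h_2=H_t^\pm-J_t^\pm$. ∎

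## 4. Main Result

We now show that the two states of Theorem 3.1 can be inserted repeatedly into solutions of SCP.

**Theorem 4.1.** *There is $F_0>0$, depending only on $\lambda/\mu$, such that the following holds. Let $\Omega$, the flat face $\Gamma_C$ and the clamped part $\Gamma_D$ be as in Section 1, and let $0<F<F_0$. Then $S(f)$ is nonempty and compact in $L^2(\Omega;\mathbb R^3)$ for every $f\in L^2(\Omega;\mathbb R^3)$. Moreover:*

(i) *the set $\mathcal U$ of sticking loads (1.4) is nonempty and open in $L^2(\Omega;\mathbb R^3)$;*

(ii) *for each integer $n$, every load in some open dense subset of $\mathcal U$ has at least $n$ solutions;*

(iii) *for every $f$ in some dense $G_\delta$ subset of $\mathcal U$, the set $S(f)$ contains a Cantor set, and so has the cardinality of the continuum.*

*Proof.* Existence and compactness follow from Lemma 2.2 and $i(f,\mathcal G)=1$. The remaining assertions are established in four claims.

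**Claim 4.1.** The set $\mathcal U$ is nonempty and open.

*Proof.* Take $H=\Pi e_3$, where $\Pi\ge0$ is smooth and nonzero. Choose the supports of $\Pi$ and of $\vartheta$ in (2.6) so that $w_H$ is supported in $O$. Let $u\in S(g_H)$. Then $(T-H)\cdot z\le0$. Testing the equation for $u-w_H$ with the fields of Remark 2.1 gives $u=w_H$. Its margin is $F\Pi$, so $g_H\in\mathcal U$.

Suppose that $f\in\mathcal U$, $f_j\to f$, and $u_j\in S(f_j)$ satisfy $m(T_j)=0$ almost everywhere. By Lemma 2.2, a subsequence converges in $L^2(\Omega)$ to some $u\in S(f)$. By Lemma 3.2, $u$ has a good point $x_0$ which is a density point of $\{Mf\le t\}$ for some $t>0$.

Put $\tau=T(x_0)$, and take $\varepsilon_0$ from Lemma 3.1 with $\delta=1$. Choose $\rho$ such that
$$B_{2\rho}(x_0)\subset O,\qquad E(u,x_0,\rho,\tau)<\varepsilon_0,\qquad4t\rho\le\varepsilon_0^2.$$
For large $j$, we have $E(u_j,x,\rho,\tau)\le\varepsilon_0$ on a fixed disc about $x_0$. Also $Mf_j\le2Mf+2M(f_j-f)$. By (3.1), for large $j$ we have $Mf_j\le4t$ on a subset of this disc of positive area. Lemma 3.1 gives $m(T_j)>0$ almost everywhere on that subset, a contradiction. ∎

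It is enough to prove (ii) and (iii) within $\mathcal U_0=\mathcal U\cap\{\|f\|_2<R_0\}$ for each integer $R_0$. Fix $R_0$ and the corresponding set $\mathcal G$. Put
$$\mathcal B=\{f\in\mathcal U_0:\ S(f)\text{ is at most countable}\}.$$

**Claim 4.2.** If $f\in\mathcal B$ and $\mathcal O$ is essential for $f$, then some fixed point $G\in\mathcal O$ has arbitrarily small essential neighbourhoods.

*Proof.* The set $\operatorname{Fix}(\Psi_f)\cap\mathcal O$ is compact, metrizable and at most countable. It can therefore be partitioned into finitely many compact pieces of arbitrarily small diameter. Surround the pieces by small disjoint open sets. By additivity, one of these is essential. Repeating the argument inside it, with diameters tending to zero, gives nested compact pieces whose common point is the required $G$. ∎

**Claim 4.3.** Let $f\in\mathcal B$ and let $\mathcal O$ be essential for $f$. Arbitrarily near $f$ there is a load with two essential sets whose closures are disjoint and contained in $\mathcal O$.

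*Proof.* Take $G$ from Claim 4.2 and put $u=U(G,f)$. Since $f\in\mathcal U$, this solution has a good point, which we take as the origin. Put $\tau=T(0)$. Let $\eta$, $z_t^\pm$ and $H_t^\pm$ be given by Theorem 3.1, and let $\varepsilon_0$ be given by Lemma 3.1 for $\delta=\eta^2/2$. Choose $\rho$ such that
$$B_{2\rho}\subset O,\qquad E(u,0,\rho,\tau)<\varepsilon_0,\qquad\rho\,(4Mf(0)+1)\le\varepsilon_0^2.$$

By Claim 4.2 and Lemma 2.2, we can choose a neighbourhood $\mathcal O_*$ of $G$ with closure in $\mathcal O$, an arbitrarily small open ball $\mathcal N$ about $f$, and $s\in(0,\rho)$ with the following two properties. The set $\mathcal O_*$ is essential for every load in $\mathcal N$, and
$$E(U(\tilde G,\tilde f),x,\rho,\tau)\le\varepsilon_0,\quad\forall\,\tilde G\in\overline{\mathcal O_*},\ \tilde f\in\mathcal N,\ x\in\Delta_s.\tag{4.1}$$
Decrease $s$ so that $f_*=f1_{\Omega\setminus B_s}$ belongs to $\mathcal N$.

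For $x\in\Delta_{s/2}$, the load $f_*$ vanishes on $B_r(x)$ when $r\le s/2$, while $B_r(x)\subset B_{2r}$ when $r>s/2$. Thus $Mf_*(x)\le4Mf(0)$. By Lemma 3.1, every solution for $f_*$ with pressure in $\overline{\mathcal O_*}$ satisfies
$$z=0,\qquad|T-\tau|\le\eta^2/2\qquad\text{a.e. on }\Delta_{s/2}.\tag{4.2}$$

We now insert the paths at a small scale $\varepsilon$. With the notation (2.6), put
$$w_t^\pm(x)=\varepsilon\,w_{H_t^\pm}(x/\varepsilon),\qquad f_t^\pm(x)=f_*(x)+\varepsilon^{-1}g_{H_t^\pm}(x/\varepsilon).$$
The added force is supported in $B_{C\varepsilon}$ and has $L^2$ norm $O(\varepsilon^{1/2})$, uniformly in $t$. For small $\varepsilon$, all these loads lie in $\mathcal N$, and $Mf_t^\pm\le4Mf(0)+1$ on $\Delta_{s/2}\setminus\Delta_{s/4}$.

Let $\tilde u\in S(f_t^\pm)$ have pressure in $\overline{\mathcal O_*}$, trace $\tilde z$ and traction $\tilde T$. By (4.1) and Lemma 3.1, $\tilde z=0$ on that annulus. Fix $\theta\in C_c^\infty(\Delta_{s/3})$ with $\theta=1$ on $\Delta_{s/4}$. Then $\theta\tilde z=\tilde z$ on $\Delta_{s/2}$. Consequently,
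$$h=\tilde u-w_t^\pm-\mathcal P(\theta\tilde z)$$
solves the homogeneous Lamé system in $B_{s/2}^+$ and vanishes on $\Delta_{s/2}$. Its traction $R$ is smooth there, and
$$\tilde T=D(\theta\tilde z)+H_t^\pm(\cdot/\varepsilon)+R\quad\text{on }\Delta_{s/2}.\tag{4.3}$$

For all sufficiently small $\varepsilon$, every such solution satisfies
$$|R-\tau|\le\eta^2\quad\text{on }\Delta_{s/3}.\tag{4.4}$$
Indeed, consider any sequence of such solutions with $\varepsilon\to0$. By Lemma 2.2, a subsequence converges to a solution $\bar u$ for $f_*$ with pressure in $\overline{\mathcal O_*}$. By (4.2), $\theta\tilde z\to0$ in $L^2$, so $h\to\bar u$ in $L^2(B_{s/2}^+)$. Boundary regularity shows that $R$ converges uniformly on $\Delta_{s/3}$ to the traction of $\bar u$. Now (4.2) gives (4.4).

Fix such an $\varepsilon<s/3$. For $\tilde G\in\mathcal G$, let $\tilde z$ be the trace of $U(\tilde G,f_t^\pm)$, and put
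$$Y_t^\pm(\tilde G)=\varepsilon^{-1}(\theta\tilde z)(\varepsilon\,\cdot).$$
By Lemma 2.2, the sets
$$\mathcal A^\pm=\{(t,\tilde G)\in[0,2]\times\mathcal O_*:\ [Y_t^\pm(\tilde G)-z_t^\pm]<\eta\}$$
are relatively open. No fixed point lies on $\partial\mathcal O_*$, because the loads belong to $\mathcal N$. For a fixed point in $\mathcal O_*$, rescale (4.3) and (4.4) and apply Theorem 3.1(ii) on $\Delta_{s/(3\varepsilon)}$. This gives $[Y_t^\pm(\tilde G)-z_t^\pm]\ne\eta$. Hence there are no fixed points on $\partial\mathcal A^\pm$.

By (4.2), the slice $\mathcal A_0^\pm$ contains all fixed points of $\Psi_{f_*}$ in $\mathcal O_*$. Therefore
$$i(f_2^\pm,\mathcal A_2^\pm)=i(f_*,\mathcal A_0^\pm)=i(f_*,\mathcal O_*)\ne0.$$
Finally, $f_2^+=f_2^-$, so $Y_2^+=Y_2^-$. Since $[z_2^+-z_2^-]>2\eta$, the closures of $\mathcal A_2^+$ and $\mathcal A_2^-$ are disjoint. ∎

**Claim 4.4.** Assertions (ii) and (iii) hold within $\mathcal U_0$.

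*Proof.* Take closures relative to $\mathcal U_0$. Let $\mathcal V$ be the interior of $\overline{\mathcal B}$, and let $\mathcal V_*=\mathcal U_0\setminus\overline{\mathcal B}$. The union of these two sets is open and dense in $\mathcal U_0$. Every load in $\mathcal V_*$ has uncountably many solutions, so it remains to treat $\mathcal V$.

We construct families $\mathcal W_n$ of pairwise disjoint open subsets of $\mathcal V$. Each family has dense union in $\mathcal V$ and refines its predecessor. Each $W\in\mathcal W_n$ carries $2^n$ open subsets of $\mathcal G$, with disjoint closures, which are essential for every load in $W$. Further, each set carried by the predecessor of $W$ contains the closures of two sets carried by $W$.

Start with $\mathcal W_0=\{\mathcal V\}$, carrying $\mathcal G$. Let $W\in\mathcal W_n$, and consider any nonempty open subset of $W$. It contains a load in $\mathcal B$. Apply Claim 4.3 to the first of the $2^n$ sets, staying within this open subset. The two resulting sets remain essential on a neighbourhood of the new load. This neighbourhood again meets $\mathcal B$, so we can split the second set, and so on.

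After $2^n$ steps we obtain an open set of loads carrying $2^{n+1}$ sets as required. A maximal disjoint family of such open sets has dense union in $W$. Taking these families together defines $\mathcal W_{n+1}$.

Every load in $\mathcal V_*\cup\bigcup\mathcal W_n$ has at least $2^n$ solutions, and this set is open and dense in $\mathcal U_0$. This proves (ii).

By Baire's theorem, the intersection of these open dense sets is a dense $G_\delta$ set. Let $f$ belong to it, with $f\notin\mathcal V_*$. The members of the families $\mathcal W_n$ containing $f$ determine an infinite binary tree of sets essential for $f$. By compactness, the closures along each branch contain a common fixed point of $\Psi_f$. Different branches give different fixed points.

Thus $S(f)$ is uncountable for every $f$ in the intersection. An uncountable compact metric space contains a Cantor set, which proves (iii). ∎

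The four claims establish Theorem 4.1. ∎

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, every load in a residual subset of $L^2(\Omega;\mathbb R^3)$ either has uncountably many solutions or has a solution with $|q|=FP$ almost everywhere on $\Gamma_C$. Moreover, every $f\in\mathcal U$ is the $L^2$ limit of loads $f_n\in C_c^\infty(\Omega;\mathbb R^3)$ such that $f_n$ has at least $n$ solutions.*

*Proof.* The first assertion follows from (iii) and (1.4). The second follows from (ii) and the density of $C_c^\infty$ in $L^2$. ∎

In particular, suppose that a load has a unique solution, and that this solution has positive margin on a set of positive area. Then uniqueness is destroyed by arbitrarily small $L^2$ perturbations of the load.

The next corollary shows that the regularization used in [4, Theorem 3.1] does not restore uniqueness for Coulomb friction.

**Corollary 4.2.** *Let the body be as in Section 1 and let $f\in L^2$. Let $F,r>0$ satisfy $rF/(1+r)<F_0$. Then there is $w\in V$ for which the resolvent problem*
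$$\langle u,v-u\rangle-(f,v-u)+\phi(v,u)-\phi(u,u)+\frac1r\langle v-u,u-w\rangle\ge0,\quad\forall v\in K,$$
*has uncountably many solutions $u\in K$.*

*Proof.* For $g\in L^2$, define $w\in V$ by $\langle w,v\rangle=(g,v)$ for all $v\in V$. After multiplication by $r/(1+r)$, the resolvent problem becomes MVIP (1.3) with coefficient $rF/(1+r)$ and load $(rf+g)/(1+r)$. Choose $g$ so that this load is one of those in Theorem 4.1(iii), and use Remark 2.1. ∎

**Remark 4.1.** The force inserted in Claim 4.3 has $L^p$ norm $O(\varepsilon^{3/p-1})$, and the cut-off $f\mapsto f_*$ is also a small perturbation in $L^p$. Hence the same proof gives Theorem 4.1 with loads in $L^p$ for $2\le p<3$. We make no claim about generic loads in stronger topologies, about curved contact surfaces, or about SCP with $F\ge F_0$.
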